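\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Qref}{Q_{\mathrm{ref}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Properness for a Mesh Quality Penalty\\
in Discrete Shape Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
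\maketitle

\begin{abstract}
We revisit the mesh quality penalty which Herzog and Loayza-Romero introduced
for shape optimization over planar triangular meshes of fixed connectivity.
Their main theorem says that this penalty is a proper function on the manifold
of meshes. It implies that the penalized problem has a global minimizer and
that an associated Riemannian metric is complete. We give a short proof from
first principles. It rests on one estimate, obtained by cutting a line segment
into pieces, which shows how far the vertices of a mesh can safely be moved.
The proof also shows that one of the four terms of the penalty can be omitted.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 49Q10, 49J20, 65N50

\section{Introduction}
\label{section:introduction}

When the vertices of a finite element mesh are treated as optimization
variables, a minimizing sequence need not converge to a mesh. Cells may
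flatten, and separate parts of the boundary may collide. Herzog and
Loayza-Romero \cite{HL24} showed that discrete shape optimization problems can
therefore fail to have a solution. As a remedy, they added a penalty $\varphi$
to the objective. Their main theorem \cite[Section~3.3]{HL24} states that
$\varphi$ is proper, i.e., preimages of compact sets are compact.

The proof in \cite{HL24} has two layers. First, a large triangle is selected,
its edges and heights are estimated with the help of the isoperimetric
inequality, and the estimates are carried recursively along chains of triangles
\cite[Appendix~A]{HL24}. This bounds a second function $f$ on the sublevel sets
of $\varphi$. Then the properness of $f$ is imported from
\cite[Theorem~4.12]{HL22}; see also the thesis \cite{Loayza22} for an account
of this theory. The imported theorem contains the global part of the problem.
One has to exclude every kind of contact between the cells of a limit
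configuration, although the only contacts penalized explicitly are those
between boundary vertices and boundary edges.

Related questions arise in other fields. Lipman \cite{Lipman} uses the mapping
degree to deduce the bijectivity of a simplicial map from conditions on
orientation and on the boundary. Smith and Schaefer \cite{SS15} maintain
bijectivity in computations by combining a distortion measure with a boundary
barrier. Closest to our argument is a lemma of Di~Battista and Frati
\cite[Lemma~4]{DF21}. By inspecting a shortest connecting segment, they show
that in a planar straight-line drawing of a maximal plane graph, the least
distance between disjoint vertices or edges is a height of one of the triangles.

\subsubsection*{Our Contributions}

We replace both layers by a direct argument, which uses no result of
\cite{HL22,HL24} and no degree theory. Let $\rho$ be half the minimum of all
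heights and all distances from boundary vertices to non-incident boundary
edges. We make two observations.
\begin{enumerate}
\item A mesh remains a mesh when each vertex moves by less than $\rho$
(Corollary~\ref{corollary:ball}).
\item In a limit of meshes with bounded penalty, a triangle of zero area is a
single point. The same then holds for its neighbors, and thus for the whole
mesh, which is impossible. Hence $\rho$ is bounded away from zero on sublevel
sets.
\end{enumerate}
Together they show that sublevel sets are closed in the space of all vertex
positions, and properness follows (Theorem~\ref{theorem:proper}). The term of
$\varphi$ which penalizes a small total area turns out to be unnecessary.

The first observation comes from Proposition~\ref{proposition:estimate}. It can
be viewed as an extension of the lemma of Di~Battista and Frati to non-convex
domains, possibly with holes, and to arbitrary pairs of points. Its proof
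splits a vector of barycentric weights into positive and negative parts, a
device familiar from Radon's theorem. For convex polytopes, a similar link
between $1$-norm estimates and distances of faces appears in \cite{PR19}.

Section~\ref{section:manifold} introduces the manifold of meshes and proves the
first observation. Section~\ref{section:penalized} contains the main theorem
and derives the existence and completeness results of \cite{HL24} from it. We
conclude in Section~\ref{section:conclusions}.

\section{Planar Triangular Meshes}
\label{section:manifold}

\subsection{The Manifold of Meshes}

We adopt the setting of \cite{HL22,HL24}. Throughout, $\Delta$ is an oriented
\emph{connectivity complex}. This is a two-dimensional abstract simplicial
complex with vertex set $\{1,\dots,N_V\}$ and $N_T$ oriented triangles, such
that every face lies in a triangle, and any two triangles are joined by a chain
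of triangles in which consecutive members share an edge. The set $E_\partial$
of \emph{boundary edges} consists of the edges which lie in exactly one
triangle. Their endpoints form the set $V_\partial$. We call
$(i,e)\in V_\partial\times E_\partial$ a \emph{boundary pair} if $i\notin e$.

Given vertex positions $Q=[q_1,\dots,q_{N_V}]\in\R^{2\times N_V}$ and a face
$\sigma\in\Delta$, we write $\sigma_Q:=\conv\{q_i : i\in\sigma\}$, and
$\Omega_Q$ denotes the union of these sets. An oriented triangle $T=[i,j,k]$
has the signed area $A_T(Q):=\frac12\det[q_j-q_i,\,q_k-q_i]$ and the edge
lengths $E_T^\ell(Q)$, $\ell=0,1,2$. The Euclidean and Frobenius norms are
$\norm{\cdot}$ and $\norm{\cdot}_F$.

\begin{definition}
\label{definition:manifold}
The set $\cM_+(\Delta)$ of \textbf{admissible meshes} consists of all $Q$ such
that
\begin{enumerate}
\item[(i)] the sets $\sigma_Q$ form a geometric simplicial complex with
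abstract complex $\Delta$, i.e., the vertices of each face are affinely
independent and $\sigma_Q\cap\tau_Q=(\sigma\cap\tau)_Q$ for all
$\sigma,\tau\in\Delta$;
\item[(ii)] $A_T(Q)>0$ for all triangles $T$.
\end{enumerate}
Fix $\Qref\in\cM_+(\Delta)$. The \textbf{manifold of planar triangular meshes}
$\cM:=\cM_+(\Delta;\Qref)$ is the path component of $\Qref$ in $\cM_+(\Delta)$.
\end{definition}

It is convenient to express (i) in barycentric coordinates. Let
\[
|\Delta|:=\Bigl\{u\in\R^{N_V} : u\ge0,\ \sum\nolimits_i u_i=1,\
\supp u\in\Delta\Bigr\}.
\]
Then $\sigma_Q$ consists of the points $Qu=\sum_iu_iq_i$ with $u\in|\Delta|$
and $\supp u\subset\sigma$. Condition (i) says that a point has unique
barycentric coordinates in each face containing it, and that these do not
depend on the face. In other words,
\begin{equation}
\label{eq:injective}
\text{(i) holds}\quad\Longleftrightarrow\quad
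u\mapsto Qu\text{ is injective on }|\Delta|.
\end{equation}
We include a proof of the following familiar fact.

\begin{lemma}
\label{lemma:boundary}
For $Q\in\cM$, the boundary $\partial\Omega_Q$ equals
$\Gamma:=\bigcup_{e\in E_\partial}e_Q$.
\end{lemma}
\begin{proof}
Two triangles with a common edge do not overlap, so they lie on opposite sides
of it. Near a relative interior point of an edge, $\Omega_Q$ is therefore a
half-disc if the edge is a boundary edge, and a disc otherwise. Thus
$\partial\Omega_Q$ and $\Gamma$ agree away from the vertices, and taking
closures gives $\Gamma\subset\partial\Omega_Q$. If a vertex is not in $\Gamma$,
a small punctured disc around it misses $\partial\Omega_Q$. This punctured disc
is connected and meets $\Omega_Q$, so it lies in $\Omega_Q$, and the vertex is
an interior point.
\end{proof}

Since $\Omega_Q$ is bounded and has interior points, its boundary is not
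contained in a single segment. In particular, boundary pairs exist.

\subsection{How Far Can the Vertices Move?}

We denote the smallest height and the smallest boundary distance by
\[
h(Q):=\min_{T,\,\ell}\frac{2A_T(Q)}{E_T^\ell(Q)},
\qquad
d(Q):=\min_{(i,e)\text{ boundary pair}}\dist(q_i,e_Q),
\]
and we set $\rho(Q):=\frac12\min\{h(Q),d(Q)\}$. The function $d$ is continuous
on $\R^{2\times N_V}$, and $h$ is continuous and positive wherever all signed
areas are positive. On $\cM$ we have $\rho>0$.

\begin{proposition}
\label{proposition:estimate}
Suppose that $Q\in\cM$. Then
\begin{equation}
\label{eq:estimate}
\norm{Qu-Qv}\ge\rho(Q)\,\norm{u-v}_1\quad\text{for all }u,v\in|\Delta|.
\end{equation}
\end{proposition}
\begin{proof}
Let $u\ne v$. We first treat the special case in which \emph{$Qu$ and $Qv$ lie
in a common triangle or both lie on $\partial\Omega_Q$}. By
\eqref{eq:injective} and Lemma~\ref{lemma:boundary}, the supports of $u$ and
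$v$ then lie in a common triangle, or each lies in a boundary edge.

The entries of $u-v$ sum to zero. Splitting this vector into its positive and
negative parts gives
\[
u-v=m\,(u'-v'),\qquad m:=\tfrac12\norm{u-v}_1,
\]
where $u',v'\in|\Delta|$ have \emph{disjoint} supports $\sigma\subset\supp u$
and $\tau\subset\supp v$. So $\sigma_Q$ and $\tau_Q$ are disjoint segments or
points. In the plane, the distance between two such sets is attained at an
endpoint of one of them. (If both closest points are relative interior points,
the segments are parallel and we can slide the points along them.) By symmetry,
we may assume that this endpoint is $q_i$ with $i\in\sigma$. Then
\[
\norm{Qu-Qv}=m\,\norm{Qu'-Qv'}\ge m\,\dist(q_i,\tau_Q).
\]
If some triangle contains $\{i\}\cup\tau$, then $\tau$ lies in its edge
opposite to $i$, and $\dist(q_i,\tau_Q)\ge h(Q)$. Otherwise, $i\in V_\partial$
and $\tau$ lies in a boundary edge, which cannot contain $i$. In this case
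$\dist(q_i,\tau_Q)\ge d(Q)$. Either way, \eqref{eq:estimate} holds.

Now let $u\neq v$ be arbitrary. Each triangle meets the segment from $Qu$ to
$Qv$ in a closed subsegment, which may be empty or a point. List the endpoints
of these subsegments in order as $Qu^0,\dots,Qu^n$, where $u^k\in|\Delta|$,
$u^0=u$ and $u^n=v$. If the open segment between two consecutive points meets a
triangle, then both points lie in this triangle. If it meets no triangle, then
both lie on $\partial\Omega_Q$. The special case therefore applies to each
piece, and
\[
\norm{Qu-Qv}=\sum_{k=1}^n\norm{Qu^k-Qu^{k-1}}
\ge\rho(Q)\sum_{k=1}^n\norm{u^k-u^{k-1}}_1
\ge\rho(Q)\,\norm{u-v}_1.\qedhere
\]
\end{proof}

\begin{corollary}
\label{corollary:ball}
Suppose that $Q\in\cM$ and that $W=[w_1,\dots,w_{N_V}]$ satisfies
$\max_i\norm{w_i}<\rho(Q)$. Then $Q+W\in\cM$. In particular, $\cM$ is open in
$\R^{2\times N_V}$.
\end{corollary}
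\begin{proof}
For $t\in[0,1]$ and distinct $u,v\in|\Delta|$, estimate \eqref{eq:estimate}
gives
\[
\norm{(Q+tW)(u-v)}\ge\bigl(\rho(Q)-\max_i\norm{w_i}\bigr)\norm{u-v}_1>0.
\]
By \eqref{eq:injective}, condition (i) holds along the path $Q+tW$. Hence no
signed area vanishes along it, and all of them stay positive. The path thus
lies in $\cM_+(\Delta)$, and so in the path component $\cM$.
\end{proof}

\section{Penalized Shape Optimization Problems}
\label{section:penalized}

\subsection{Properness of the Penalty Function}

The penalty involves a regularized distance $D_Q(i,e)$ for each boundary pair.
We only use that it is a continuous function of $Q\in\cM$ with
\begin{equation}
\label{eq:regularized}
0<D_Q(i,e)\le\sqrt2\,\dist(q_i,e_Q).
\end{equation}
This covers the choice made in \cite{HL22,HL24}, a smooth underestimate of the
distance in the $1$-norm of an orthonormal frame aligned with $e_Q$.

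\begin{definition}[\cite{HL22,HL24}]
\label{definition:penalty}
For coefficients $\alpha_1,\dots,\alpha_4\ge0$ and
$\beta_1,\beta_2,\beta_3\ge0$, the \textbf{penalty function} $\varphi$ and the
\textbf{augmentation function} $f$ are given on $\cM$ by
\begin{align*}
\varphi(Q)&:=\frac{\alpha_1}{N_T}\sum_T
\frac{\sum_\ell E_T^\ell(Q)^2}{4\sqrt3\,A_T(Q)}
+\frac{\alpha_2}{\sum_TA_T(Q)}\\
&\qquad+\frac{\alpha_3}{\#E_\partial\,\#V_\partial}
\sum_{(i,e)}\frac1{D_Q(i,e)}
+\frac{\alpha_4}2\norm{Q-\Qref}_F^2,\\
f(Q)&:=\beta_1\sum_{T,\,\ell}\frac{E_T^\ell(Q)}{2A_T(Q)}
+\beta_2\sum_{(i,e)}\frac1{D_Q(i,e)}
+\frac{\beta_3}2\norm{Q-\Qref}_F^2.
\end{align*}
Here $T$ runs over the triangles and $(i,e)$ over the boundary pairs.
\end{definition}

Both functions are continuous, and all of their summands are non-negative. We
can now prove the main theorem of \cite{HL24}, where $\alpha_2>0$ is assumed in
addition. The function $f$ appears only so that the original statement is
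covered in full.

\begin{theorem}
\label{theorem:proper}
Suppose that $\alpha_1,\alpha_3,\alpha_4>0$ and $\alpha_2\ge0$. Then every
sublevel set $\cN_b:=\{Q\in\cM : \varphi(Q)\le b\}$ is compact. Consequently,
$\varphi$ is proper, and for each $b$ there exists $B>0$ with
$\cN_b\subset f^{-1}([0,B])$.
\end{theorem}
\begin{proof}
We may assume $\cN_b\neq\emptyset$. On $\cN_b$, each summand of $\varphi$ is at
most $b$. In view of \eqref{eq:regularized}, there are constants $c,C>0$ such
that all $Q\in\cN_b$ satisfy
\begin{equation}
\label{eq:bounds}
\sum_\ell E_T^\ell(Q)^2\le C\,A_T(Q)\ \text{ for all }T,
\qquad d(Q)\ge c,
\qquad\norm{Q}_F\le C.
\end{equation}
By continuity, \eqref{eq:bounds} also holds on the closure $K$ of $\cN_b$ in
$\R^{2\times N_V}$. Hence $K$ is compact, and we need to show that $K=\cN_b$.

Suppose that $A_T(Q)\le0$ for some $Q\in K$ and some triangle $T$. By the first
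inequality in \eqref{eq:bounds}, $T_Q$ is a single point. A triangle sharing an
edge with $T$ then has zero area as well, so it is reduced to the same point.
Since any two triangles are joined by a chain, all vertices coincide. This
contradicts $d(Q)\ge c$.

All signed areas are therefore positive on $K$. Hence $\rho$ is continuous and
positive on $K$, and it has a minimum $\rho_0>0$ there. Given $P\in K$, choose
$Q\in\cN_b$ with $\norm{P-Q}_F<\rho_0\le\rho(Q)$.
Corollary~\ref{corollary:ball} yields $P\in\cM$, and the continuity of
$\varphi$ on $\cM$ yields $\varphi(P)\le b$. This proves $K=\cN_b$.

Finally, the preimage under $\varphi$ of a compact set is a closed subset of
some $\cN_b$, and the continuous function $f\ge0$ is bounded on the compact set
$\cN_b$.
\end{proof}

\begin{remark}
\label{remark:variants}
Three related statements of \cite{HL22,HL24} follow as well.
\begin{enumerate}
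\item[(a)] Edge lengths and heights are continuous and positive on the compact
set $\cN_b$, so they are bounded above and away from zero there. Unlike
\cite[Appendix~A]{HL24}, our argument does not supply explicit constants.
\item[(b)] The function $f$ is proper if $\beta_1,\beta_2,\beta_3>0$. By its
definition and \eqref{eq:regularized}, its sublevel sets are bounded and $\rho$
is bounded away from zero on them. Corollary~\ref{corollary:ball} shows as
above that they are closed in $\R^{2\times N_V}$.
\item[(c)] Any of the quantities summed in $\varphi$, such as $1/D_Q(i,e)$, may
be composed with a continuous cut-off function $\chi\colon[0,\infty)\to\R$
satisfying $\chi(s)=s$ for large $s$. This changes $\varphi$ by a bounded
continuous function. The new sublevel sets are closed subsets of old ones, so
Theorem~\ref{theorem:proper} and the two corollaries below remain valid.
\end{enumerate}
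\end{remark}

\subsection{Existence of Solutions and Completeness}

We now pass to the two consequences drawn in \cite{HL24}. The arguments are the
standard ones, following \cite{HL24} and Gordon \cite{Gordon73}, respectively.

Let $R\subset\R^2$ be a closed hold-all rectangle and $r\in L^2(R)$; this
includes the case $r\in L^\infty(R)$ of \cite{HL24}. Set
$\cM_R:=\{Q\in\cM : q_i\in R\text{ for all }i\}$. We write $S_0^1(\Omega_Q)$
for the space of continuous functions on $\Omega_Q$ which are affine on each
triangle and vanish on $\partial\Omega_Q$. For $Q\in\cM_R$, the state
$y_Q\in S_0^1(\Omega_Q)$ and the objective $j$ are defined by
\begin{equation}
\label{eq:state}
\int_{\Omega_Q}\nabla y_Q\cdot\nabla z\,\mathrm{d}x
=\int_{\Omega_Q}r\,z\,\mathrm{d}x
\quad\text{for all }z\in S_0^1(\Omega_Q),
\qquad
j(Q):=\int_{\Omega_Q}y_Q\,\mathrm{d}x.
\end{equation}

\begin{corollary}
\label{corollary:existence}
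Let $\varphi$ be as in Theorem~\ref{theorem:proper} and suppose that
$\Qref\in\cM_R$. Then $j+\varphi$ has a global minimizer on $\cM_R$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lemma:boundary}, the hat functions of the vertices outside
$V_\partial$ form a basis of $S_0^1(\Omega_Q)$. The stiffness matrix in this
basis is positive definite and continuous in $Q$. Extended by zero, the hat
functions take values in $[0,1]$. If $Q^n\to Q$ in $\cM_R$, they converge at
every point off the edges of the mesh $Q$. By dominated convergence, their
integrals against $r$ and against $1$ are continuous in $Q$. Thus $j$ is
continuous on $\cM_R$.

Let $L:=\diam R$ and extend $y_Q$ by zero. Poincar\'e's inequality on $R$ and
\eqref{eq:state} with $z=y_Q$ give
\[
\norm{y_Q}_{L^2}^2\le L^2\,\norm{\nabla y_Q}_{L^2}^2
\le L^2\,\norm{r}_{L^2}\norm{y_Q}_{L^2}.
\]
Hence $|j|\le J:=\operatorname{area}(R)^{1/2}L^2\,\norm{r}_{L^2}$ on $\cM_R$.
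Put $b:=\varphi(\Qref)+2J$. The set $\cM_R\cap\cN_b$ is compact by
Theorem~\ref{theorem:proper} and contains $\Qref$, so $j+\varphi$ attains a
minimum on it. On the rest of $\cM_R$ we have
$j+\varphi>b-J\ge(j+\varphi)(\Qref)$, so this minimum is global.
\end{proof}

\begin{corollary}
\label{corollary:complete}
Let $\varphi$ be as in Theorem~\ref{theorem:proper} and of class $C^3$. Then
the Riemannian metric $g_Q(W,W):=\norm{W}_F^2+(\mathrm{d}\varphi(Q)[W])^2$ on
$\cM$ is geodesically complete.
\end{corollary}
\begin{proof}
A geodesic $\gamma\colon[0,t_*)\to\cM$ with $t_*<\infty$ has constant speed
$s$. Therefore $\norm{\dot\gamma}_F\le s$ and
$\varphi(\gamma(t))\le\varphi(\gamma(0))+s\,t_*$. By
Theorem~\ref{theorem:proper}, $(\gamma,\dot\gamma)$ stays in a compact subset
of $\cM\times\R^{2\times N_V}$, so this solution of the geodesic equation
extends beyond $t_*$.
\end{proof}

\section{Conclusions and Outlook}
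\label{section:conclusions}

We derived the properness of the mesh quality penalty from the single estimate
\eqref{eq:estimate} and the fact that the collapse of one triangle spreads to
the whole mesh. The proof displays the purpose of each term. The
$\alpha_4$-term keeps the vertices bounded. The $\alpha_1$-term allows a cell
to degenerate only if the entire mesh shrinks to a point. The $\alpha_3$-term
excludes both this event and self-contact, which is why the $\alpha_2$-term is
not needed.

A natural next step is to treat tetrahedral meshes. Neither the splitting of
$u-v$ nor the cutting of a segment depends on the dimension. However, the
distance between two disjoint segments in space need not be attained at an
endpoint. Our argument thus suggests that a penalty in three dimensions should
monitor pairs of boundary edges in addition to vertex--triangle pairs.

\begin{thebibliography}{9}

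\bibitem{DF21}
G.~Di~Battista and F.~Frati.
From Tutte to Floater and Gotsman: on the resolution of planar straight-line
drawings and morphs.
arXiv:2108.09483, 2021.

\bibitem{Gordon73}
W.~B. Gordon.
An analytical criterion for the completeness of Riemannian manifolds.
\emph{Proc. Amer. Math. Soc.} 37 (1973), 221--225.

\bibitem{HL22}
R.~Herzog and E.~Loayza-Romero.
A manifold of planar triangular meshes with complete Riemannian metric.
\emph{Math. Comp.} 92 (2022), 1--50.

\bibitem{HL24}
R.~Herzog and E.~Loayza-Romero.
A discretize-then-optimize approach to PDE-constrained shape optimization.
\emph{ESAIM Control Optim. Calc. Var.} 30 (2024), article 11.
arXiv:2109.00076.

\bibitem{Lipman}
Y.~Lipman.
Bijective mappings of meshes with boundary and the degree in mesh processing.
arXiv:1310.0955, 2013.

\bibitem{Loayza22}
K.~E. Loayza~Romero.
\emph{A Discrete Perspective on PDE-Constrained Shape Optimization Problems}.
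Dissertation, Heidelberg University, 2022.

\bibitem{PR19}
J.~Pe\~na and D.~Rodr\'iguez.
Polytope conditioning and linear convergence of the Frank--Wolfe algorithm.
\emph{Math. Oper. Res.} 44 (2019), 1--18.

\bibitem{SS15}
J.~Smith and S.~Schaefer.
Bijective parameterization with free boundaries.
\emph{ACM Trans. Graph.} 34(4), 2015. doi:10.1145/2766947.

\end{thebibliography}

\end{document}
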